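# On the minmax regret for rough statistical manifolds: how much smoothness curvature needs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Corrections to Rissanen's formula for the minmax regret are usually derived for very smooth models. We determine how much smoothness they need. Consider an identifiable i.i.d. model with positive densities on a closed manifold. Suppose that its Fisher metric is nondegenerate and that its log-likelihood has $s>1$ derivatives in the Hölder sense, with an exponentially integrable norm. We prove that the $1/N$ curvature correction exists whenever $s>3/2$, and that it can fail to exist at $s=3/2$. Under Cramér's condition, the expansion through order $N^{-k}$ is guaranteed exactly when $s>2-1/(k+1)$, so a Lipschitz score already gives all orders. Without Cramér's condition the critical smoothness is $k+1/2$. For Gaussian location models we obtain a Gaussian-weighted Weyl tube formula for $C^{1,\alpha}$ isometric embeddings, with the optimal error exponent. We apply the results to principal component analysis with Huber's loss.

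## I. Introduction

The minimum description length principle charges a model for the number of data sets it can fit. For $N$ independent observations from a family $\{p(\cdot|\theta)\}_{\theta\in M}$, the smallest worst-case charge is the minmax regret [1],

$$\mathcal R_N=\log S_N,\qquad S_N=\int\max_{\theta\in M}p(x^N|\theta)\,d\mu^N(x^N).$$

If $M$ has dimension $n$ and Fisher metric $g$, Rissanen's formula [2] reads

$$\mathcal R_N=\frac n2\log\frac N{2\pi}+\log\operatorname{vol}_g(M)+o(1).\tag{1}$$

Mera, Mateus and Carvalho [3] took $M$ to be a closed manifold, proposed that the scalar curvature $R$ governs the next term, and asked about the higher corrections. Their term $-R/6N$ is the contribution of the volume form to a Laplace expansion of Jeffreys' mixture. The coefficient for $\mathcal R_N$ itself is different, as Eq. (6) below shows.

Laplace's method uses two more derivatives for each further power of $1/N$. Many likelihoods, such as those built from robust losses, do not have these derivatives. We show that the regret needs much less, and we find the exact exponents.

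Put $V_N=(2\pi/N)^{n/2}S_N$. We say that the regret has an *expansion to order $\beta$* if there are constants $A_j$ with

$$V_N=\sum_{0\le j\le\beta}A_jN^{-j}+o(N^{-\beta}).\tag{2}$$

We study models of class $C^s$ on closed manifolds. The definition, given in Section II, includes identifiability, a nondegenerate Fisher metric and an exponential moment. Let

$$\gamma(s)=\frac{s-1}{2-s}\quad(1<s<2),\qquad\gamma(s)=\infty\quad(s\ge2).$$

Our main results, Theorems 2–4, give the following table.

| Models of class $C^s$ | (2) holds for every | Critical $s$ for order $k\ge1$ |
|---|---|---|
| satisfying Cramér's condition | $\beta<\gamma(s)$ | $2-\frac1{k+1}$ |
| all | $\beta<\min\{\gamma(s),\,s-\frac12\}$ | $k+\frac12$ |

Neither bound on $\beta$ can be increased. In both rows the curvature term exists above $3/2$ derivatives. At $s=3/2$ it can fail to exist, whichever smooth Fisher metric is prescribed. In the first row the thresholds accumulate at $2$, so a Lipschitz score gives a complete expansion.

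The threshold $3/2$ is met by a classical model, the unknown delay of a triangular wave in white noise. The curvature formula predicts no $1/N$ term for it, yet its regret is at least $c/N$ below the main terms of (1).

Earlier work concerns either the constant term or special families. Takeuchi and Barron [4] prove (1) for general twice continuously differentiable models. Complete expansions were given by Szpankowski [5] for the multinomial family, and by Dowty [6] for exponential families under Cramér's condition. Lau and Choi [7] give exact coarea representations of the complexity of non-smooth models. For Gaussian location families, $S_N$ is a Wills functional (Mourtada [8]). It can then be expanded by the tube formula of Weyl [9], which Federer's theory [10] extends to $C^{1,1}$ submanifolds. Our results reach below $C^{1,1}$, where there need be no tubular neighbourhood with a unique nearest point. The class $C^{1,1/2}$ is also known to be critical for the Levi-Civita connection of isometric embeddings [11], [12].

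The proof smooths the model at a scale $\lambda$ and differentiates $S_N$ with respect to $\lambda$. The derivative of a maximum does not involve the motion of the maximizer, and this saves derivatives. A related use of an extra variable appears in the theory of distributional Hessian determinants [13]. We also use a Kac–Rice representation of the kind found in [14], with a band-limited kernel in place of the delta function, in the spirit of [15]. The Gaussian counterexamples use oscillating isometric embeddings, following Nash [16].

Section II states an expansion for smoothed models that is uniform in the scale; its proof is in the appendix. Section III proves the expansion for rough models, and Section IV proves sharpness. Section V treats principal component analysis (PCA), and Section VI concludes.

## II. The Riemannian geometry underlying the normalized maximum likelihood

Let $M$ be a closed, connected, smooth manifold of dimension $n\ge1$. Fix a background Riemannian distance and a finite cover by coordinate balls, each relatively compact in a larger chart. The symbol $\nabla^k$ denotes coordinate derivatives in $\theta$.

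Write $s=m+\alpha$ with $m\ge1$ an integer and $0<\alpha\le1$. Let $[u]_s$ be the sum of the sup norms of $\nabla u,\dots,\nabla^mu$ and the $\alpha$-Hölder seminorm of $\nabla^mu$. Thus $s=2$ means a Lipschitz gradient.

Let $p_\theta(x)=p(x|\theta)=e^{\ell(\theta,x)}$ be densities with respect to a $\sigma$-finite measure $\mu$ on $\mathcal X$, and let $\bar p=\max_\theta p_\theta$. The model is **of class $C^s$** if it is identifiable, if $g=E_\theta[d\ell\otimes d\ell]$ is positive definite, and if

$$\int e^{cB}\,\bar p\,d\mu<\infty\quad\text{for some }c>0,\qquad B(x)=1+[\ell(\cdot,x)]_s.$$

On a finite alphabet the last condition only says that $B$ is finite. The model satisfies **Cramér's condition** if, for every $c>0$,

$$\sup_\theta\ \sup_{|\xi|\ge c}\big|E_\theta e^{i\xi\cdot\nabla\ell}\big|<1.$$

For a sample $x^N$, write $L(\theta)=\sum_i\ell(\theta,x_i)$ and $\hat L=\max L$. Let $\hat\theta$ be any measurable maximizer, and put $\bar B=\sum_iB(x_i)$. The notation $O(N^{-\infty})$ means $O(N^{-k})$ for every $k$.

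Our estimates must be uniform over families of models. In this section, all constants depend only on the constants in the hypotheses and on the quantities declared fixed. The first hypothesis is that, for some function $B\ge1$,

$$|\nabla\ell|\le CB,\qquad\int e^{cB}\bar p\,d\mu\le C,\qquad\big\|\sqrt{p_\theta}-\sqrt{p_{\theta'}}\big\|_{L^2(\mu)}\ge c\operatorname{dist}(\theta,\theta').\tag{H1}$$

It implies $c\le g\le C$. Every model of class $C^s$ satisfies it, because $\theta\mapsto\sqrt{p_\theta}$ is an injective $C^1$ immersion of a compact manifold into $L^2(\mu)$.

Call $\mathcal E\subset\mathcal X^N$ *negligible* if $\sup_\theta P_\theta^N(\mathcal E)=O(N^{-\infty})$.

**Lemma 1.** *Assume (H1). Fix $0<\epsilon<1/2$ and put $r=N^{(\epsilon-1)/2}$.*

*(i) We have $S_N\le CN^n$. If $\mathcal E$ is negligible, then $\int_{\mathcal E}\bar B^ke^{\hat L}d\mu^N=O(N^{-\infty})$ for each fixed $k\ge0$.*

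*(ii) Outside a negligible set, $\bar B\le CN$, and $L(\theta)\le\hat L-cN^\epsilon$ whenever $\operatorname{dist}(\theta,\hat\theta)\ge2r$.*

*(iii) Let $w(\theta,x)$ satisfy $|w|\le CB$ and $|\nabla w|\le N^CB$ on a chart, and fix $C_0$. Outside a negligible set,*

$$\Big|\frac1N\sum_iw(\theta,x_i)-E_\theta w(\theta,\cdot)\Big|\le Cr\qquad\text{whenever }\operatorname{dist}(\theta,\hat\theta)\le C_0r.$$

*Proof.* The function $L$ is $C\bar B$-Lipschitz, so $e^{\hat L}\le C\bar B^n\int_Me^{L(\theta)}d\theta$. Fubini's theorem and the Cauchy–Schwarz inequality give (i).

Now sample from any $\theta_0$. The bound $\bar B\le CN$ fails with exponentially small probability. If $\operatorname{dist}(\theta,\theta_0)\ge r$, then

$$E_{\theta_0}e^{(L(\theta)-L(\theta_0))/2}=\Big(1-\tfrac12\big\|\sqrt{p_\theta}-\sqrt{p_{\theta_0}}\big\|^2\Big)^N\le e^{-cN^\epsilon}.$$

Apply Markov's inequality on a $1/N$-net of such $\theta$, and use the Lipschitz bound. Except with probability $O(N^{-\infty})$, all such $\theta$ satisfy $L(\theta)\le L(\theta_0)-cN^\epsilon$. This gives $\operatorname{dist}(\hat\theta,\theta_0)<r$ and (ii).

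For (iii), apply Bernstein's inequality on a net of mesh $N^{-C-1}$. Except with probability $O(N^{-\infty})$, the sample mean of $w(\theta,\cdot)$ is within $Cr$ of $E_{\theta_0}w(\theta,\cdot)$ for every $\theta$. The bound $|p_\theta-p_{\theta_0}|\le CB\bar p\operatorname{dist}(\theta,\theta_0)$ then lets us replace $E_{\theta_0}$ by $E_\theta$. ∎

Next consider a model that is smooth in $\theta$, but possibly only at a small scale $\lambda$. Let $1\le\omega\le1/\lambda$ and $0<\sigma\le C$, and suppose that

$$|\nabla^{k+2}\ell|\le C_kB\,\omega\lambda^{-k}\qquad(k\ge0),\tag{H2}$$

$$\big|E_\theta e^{i\xi\cdot\nabla\ell}\big|\le e^{-c\min\{1,|\xi|^2\}}\qquad(|\xi|\le1/\sigma).\tag{H3}$$

By Taylor's formula, (H1) implies (H3) when $\sigma$ is a large constant. We also allow a function $f(\theta,x)$ with

$$E_\theta f(\theta,\cdot)=0,\qquad|\nabla^kf|\le C_kB\lambda^{-k}\qquad(k\ge0),\tag{H4}$$

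and we write $F(\theta)=\sum_if(\theta,x_i)$.

**Theorem 1 (Expansion uniform in the scale).** *Assume (H1)–(H4). There are continuous functions $a_j,b_j$ on $M$, with $|a_j|\le C_j\omega^{2j}$ and $|b_j|\le C_j\omega^{2j+1}$, for which the following holds. Fix $J\ge1$, $0<\epsilon<1/2$ and $\chi\in C^\infty(M)$. For all large $N$ such that*

$$\omega\le N^{1/2-\epsilon},\qquad N^{-1/\epsilon}\le\sigma\le N^{1-\epsilon}\lambda,\tag{3}$$

*we have, with constants independent of $\lambda,\omega,\sigma$,*

$$\begin{aligned}\Big(\frac{2\pi}N\Big)^{n/2}\int\chi(\hat\theta)\,e^{\hat L}d\mu^N&=\sum_{j<J}N^{-j}\int_M\chi a_j\,dV_g+O\big(\omega^{2J}N^{-J}\big),\\ \Big(\frac{2\pi}N\Big)^{n/2}\int\chi(\hat\theta)F(\hat\theta)\,e^{\hat L}d\mu^N&=\sum_{j<J}N^{-j}\int_M\chi b_j\,dV_g+O\big(\omega^{2J+1}N^{-J}\big).\end{aligned}\tag{4}$$

*In any chart, $a_j\sqrt{\det g}$ is the coefficient of $N^{-j}$ in*

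$$(2\pi)^{-n/2}\int_{\mathbb R^n}E_\theta\Big[\det\big(-N^{-1}\nabla^2L\big)\,e^{it\cdot\nabla L/\sqrt N}\Big]dt,\tag{5}$$

*where the integrand is expanded in powers of $N^{-1/2}$ and integrated term by term. Inserting a factor $F$ gives $b_j\sqrt{\det g}$.*

The proof is in the appendix.

To identify $a_1$ at a point, write $\ell_a,\ell_{ab}$ for derivatives and put $h_{ab}=\ell_{ab}+g_{ab}$. After a quadratic change of coordinates, $g_{ab}=\delta_{ab}$ and $E[h_{ab}\ell_c]=0$ at that point. Then $h$ is the exponential embedding curvature [17]. Summing over repeated indices, define

$$T_{abc}=E[\ell_a\ell_b\ell_c],\qquad\kappa=E|\nabla\ell|^4-n(n+2),\qquad Q=E[h_{ab}\ell_a\ell_b].$$

**Corollary 1.** *In Theorem 1, $a_0=1$ and*

$$a_1=\tfrac12R+\tfrac12Q+\tfrac18\kappa-\tfrac5{24}|T|^2.\tag{6}$$

*Proof.* Put $\tau_c=T_{aac}$, $P=E[h_{aa}|\nabla\ell|^2]$ and $H=E[h_{aa}h_{bb}-h_{ab}h_{ab}]$. The leading term of the integrand in (5) is $e^{-|t|^2/2}$. The coefficient of $1/N$ is $e^{-|t|^2/2}$ times

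$$\tfrac1{24}\kappa_4(t\cdot\nabla\ell)-\tfrac1{72}T(t,t,t)^2+\tfrac12E\big[h_{aa}(t\cdot\nabla\ell)^2\big]+\tfrac12H,$$

where $\kappa_4$ is the fourth cumulant. Hence $a_1=\frac18\kappa-\frac18|\tau|^2-\frac1{12}|T|^2+\frac12(P+H)$.

The isometric immersion $\theta\mapsto2\sqrt{p_\theta}$ has second derivatives $(h_{ab}-\delta_{ab}+\frac12\ell_a\ell_b)\sqrt{p_\theta}$. Their tangential parts are $\frac12T_{abc}\ell_c\sqrt{p_\theta}$. The Gauss equation therefore gives $R=H+P-Q+\frac14(|T|^2-|\tau|^2)$, and (6) follows. ∎

For exponential families $h=0$, and (6) agrees with Dowty's coefficient [6].

## III. The minmax regret for rough statistical manifolds

Let $\ell$ be of class $C^s$. Choose an even $\varphi\in C_c^\infty(\mathbb R^n)$ of integral one whose moments of orders $1,\dots,\lceil s\rceil$ vanish. Put $\varphi_\lambda=\lambda^{-n}\varphi(\cdot/\lambda)$. With a partition of unity $\{\chi_i\}$ subordinate to the charts, define

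$$\Pi_\lambda u=\sum_i\chi_i\,(\varphi_\lambda*u),\qquad\ell^\lambda=\Pi_\lambda\ell-\psi_\lambda,\qquad\psi_\lambda(\theta)=\log\int e^{\Pi_\lambda\ell}\,d\mu.$$

The $i$-th convolution is taken in the $i$-th chart. From now on

$$\omega=\omega(\lambda)=\max\{1,\lambda^{s-2}\}.$$

We need two lemmas.

**Lemma 2.** *For some $\lambda_0>0$ and uniformly in $0<\lambda\le\lambda_0$, we have $|\ell^\lambda-\ell|\le CB\lambda^s$. Moreover, $\ell^\lambda$ and $f^\lambda=\lambda^{1-s}\partial_\lambda\ell^\lambda$ satisfy (H1)–(H4) with $\sigma$ a constant. If $s<2$ and Cramér's condition holds, we may take $\sigma=C'\lambda^{s-1}$ instead, for a constant $C'$.*

*Proof.* The operator $\Pi_\lambda$ preserves constants. The kernel $\lambda\partial_\lambda\varphi_\lambda$ and its derivatives annihilate polynomials of degree at most $\lceil s\rceil$. Taylor's formula gives

$$|\nabla^k\partial_\lambda\Pi_\lambda u|\le C_k\lambda^{s-1-k}[u]_s,\qquad|\nabla^{k+2}\Pi_\lambda u|\le C_k\omega\lambda^{-k}[u]_s.$$

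Integrating the first bound gives $|\nabla^k(\Pi_\lambda u-u)|\le C\lambda^{s-k}[u]_s$ for $k=0,1$.

By the exponential moment and $E_\theta\nabla\ell=0$, it follows that $|\psi_\lambda|\le C\lambda^s$ and $|\nabla\psi_\lambda|\le C\lambda^{s-1}$. Thus

$$|\ell^\lambda-\ell|\le CB\lambda^s,\qquad|\nabla\ell^\lambda-\nabla\ell|\le CB\lambda^{s-1}.\tag{7}$$

In particular, $\theta\mapsto\sqrt{p^\lambda_\theta}-\sqrt{p_\theta}\in L^2(\mu)$ has Lipschitz constant $O(\lambda^{s-1})$. So (H1) holds for small $\lambda$.

The derivative $\nabla^{k+2}\psi_\lambda$ is a sum of joint cumulants of derivatives of $\Pi_\lambda\ell$, of total order $k+2$. The term with one factor is $O(\omega\lambda^{-k})$. The others are $O(\lambda^{-k})$, because $|\nabla^j\Pi_\lambda\ell|\le CB\lambda^{1-j}$ for $j\ge1$. This proves (H2).

We have $f^\lambda=v-\int v\,e^{\ell^\lambda}d\mu$ with $v=\lambda^{1-s}\partial_\lambda\Pi_\lambda\ell$. Leibniz's rule gives (H4).

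For constant $\sigma$, (H3) follows from (H1). By (7), the characteristic functions of the scores of $\ell^\lambda$ and $\ell$ differ by at most $C\lambda^s+C|\xi|\lambda^{s-1}$. Under Cramér's condition, this extends (H3) to $|\xi|\le\lambda^{1-s}/C'$ for large $C'$ and small $\lambda_0$. ∎

**Lemma 3.** *Let $\ell$ and $\ell'$ satisfy (H1) with the same $B$. Suppose $|\ell-\ell'|\le\eta B$, where $N^{-C}\le\eta\le N^{-1/2}$. For fixed $0<\epsilon<1/2$ and large $N$,*

$$|\log S_N-\log S'_N|\le CN^{(1+\epsilon)/2}\eta.$$

*Proof.* Put $w=(\ell-\ell')/\eta$. Since $E_\theta e^{-\eta w}=1$,

$$E_\theta w=\eta^{-1}E_\theta\big[e^{-\eta w}-1+\eta w\big]\le C\eta.$$

By Lemma 1(iii), $L(\hat\theta)\le L'(\hat\theta)+CNr\eta$ outside a negligible set. Lemma 1(i) gives $S_N\le e^{CNr\eta}S'_N+O(N^{-\infty})$. Now use $S_N'\ge1$, and exchange the two models. ∎

Let $V_N(\lambda)$ be the value of $V_N$ for $\ell^\lambda$. Let $A_j(\lambda)$ and $B_j(\lambda)$ be the integrals of $a_j$ and $b_j$ for the pair $(\ell^\lambda,f^\lambda)$, taken with respect to its Fisher volume. By (5), they are continuous in $\lambda$.

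**Theorem 2.** *Consider a model of class $C^s$, $s>1$, on a closed manifold, and let $0<\beta<\gamma(s)$. Suppose that either $\beta<s-\frac12$ or Cramér's condition holds. Then the regret has an expansion to order $\beta$, with*

$$A_j=\lim_{\lambda\to0}A_j(\lambda),\qquad A_0=\operatorname{vol}_g(M).$$

*In particular, for $s>3/2$ and without Cramér's condition,*

$$\mathcal R_N=\frac n2\log\frac N{2\pi}+\log\operatorname{vol}_g(M)+\frac{A_1}{N\operatorname{vol}_g(M)}+o\Big(\frac1N\Big),$$

*where $A_1$ is the limit of the integrals of (6) for the smoothed models.*

*Proof.* The conditions on $\beta$ are open, so it suffices to show that $V_N=\sum_{j<\beta}A_jN^{-j}+O(N^{-\beta})$. Under Cramér's condition we may lower $s$ and assume $s<2$, since $\gamma(s)\to\infty$ as $s\uparrow2$.

The inequality $\beta<\gamma(s)$ is equivalent to $(2\beta+1)(2-s)<s$. Hence

$$\int_0^{\lambda_0}\lambda^{s-1}\omega(\lambda)^{2\beta+1}\,d\lambda<\infty.\tag{8}$$

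Choose $q$ slightly larger than $(\beta+\frac12)/s$, so that $q(2-s)<\frac12$. If Cramér's condition is not assumed, we can also arrange $q<1$.

Put $\lambda_N=N^{-q}$. For small $\epsilon$ and large $N$, condition (3) holds for every $\lambda\in[\lambda_N,\lambda_0]$. Indeed, $\sigma/\lambda\le CN^q$ in the general case, while $\sigma/\lambda=C'\omega$ under Cramér's condition.

For each sample, $\lambda\mapsto\hat L^\lambda$ is locally Lipschitz. The nonnegative function $\lambda'\mapsto\hat L^{\lambda'}-L^{\lambda'}(\hat\theta^\lambda)$ vanishes at $\lambda'=\lambda$. So, wherever the derivative exists,

$$\partial_\lambda\hat L^\lambda=(\partial_\lambda L^\lambda)(\hat\theta^\lambda)=\lambda^{s-1}F^\lambda(\hat\theta^\lambda).\tag{9}$$

Let $J=\lceil\beta\rceil$. Fubini's theorem and the second line of (4) give, for $\lambda_N\le\lambda\le\lambda_0$,

$$V_N(\lambda_0)-V_N(\lambda)=\int_\lambda^{\lambda_0}t^{s-1}\Big[\sum_{j<J}B_j(t)N^{-j}+O\big(\omega(t)^{2J+1}N^{-J}\big)\Big]dt.\tag{10}$$

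First fix $\lambda$ and let $N\to\infty$. Comparing with the first line of (4), we find

$$A_j(\lambda_0)-A_j(\lambda)=\int_\lambda^{\lambda_0}t^{s-1}B_j(t)\,dt\qquad(j<\beta).$$

Since $|B_j|\le C\omega^{2j+1}$, the limits $A_j$ exist by (8), and

$$|A_j(\lambda)-A_j|\le C\lambda^s\omega(\lambda)^{2j+1}.\tag{11}$$

By (7), the Fisher metrics converge uniformly, so $A_0=\operatorname{vol}_g(M)$.

Next take $\lambda=\lambda_N$ in (10). On the range of integration, $(\omega^2/N)^J\le(\omega^2/N)^\beta$. By (8), the remainder integrates to $O(N^{-\beta})$. Expanding $V_N(\lambda_0)$ by Theorem 1, we obtain

$$V_N(\lambda_N)=\sum_{j<\beta}A_j(\lambda_N)N^{-j}+O(N^{-\beta}).$$

By (11) and $\omega(\lambda_N)\le\sqrt N$, replacing $A_j(\lambda_N)$ by $A_j$ costs at most $C\sqrt N\lambda_N^s\le CN^{-\beta}$.

Finally, Lemma 3 gives

$$|\log V_N-\log V_N(\lambda_N)|\le CN^{(1+\epsilon)/2-qs},$$

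which is $O(N^{-\beta})$ for small $\epsilon$. ∎

The proof shows where the exponents come from. Smoothing at scale $\lambda$ costs about $\sqrt N\lambda^s$. For $s<2$, local concavity of the log-likelihood is assured down to $\lambda\approx N^{-1/(4-2s)}$, where the cost is $N^{-\gamma(s)}$. A lattice can become visible at $\lambda\approx1/N$, where the cost is $N^{1/2-s}$.

Now consider the Gaussian location model $\mathcal N(u(\theta),I_D)$, where $u:M\to\mathbb R^D$ is a $C^s$ embedding. It is of class $C^s$ and satisfies Cramér's condition. Its Fisher metric is $du\cdot du$, and

$$S_N(u)=\Big(\frac N{2\pi}\Big)^{D/2}\int_{\mathbb R^D}e^{-N\operatorname{dist}(y,u(M))^2/2}\,dy.\tag{12}$$

For smooth $u$, Weyl's tube formula [9] gives

$$V_N(u)=\sum_j\Lambda_j(g)N^{-j}+O(e^{-cN}),\tag{13}$$

with constants locally uniform in $u\in C^\infty$. Here $\Lambda_j(g)$ is a universal multiple of the total Lipschitz–Killing curvature of degree $j$ in the Riemann tensor. In particular $\Lambda_0=\operatorname{vol}_g(M)$, $\Lambda_1=\frac12\int R\,dV_g$, and $\Lambda_j=0$ for $j>n/2$.

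**Corollary 2.** *Let $g$ be smooth, and let $u$ be a $C^s$ isometric embedding of $(M,g)$ with $1<s<2$. For every $\beta<\gamma(s)$,*

$$V_N(u)=\sum_j\Lambda_j(g)N^{-j}+o(N^{-\beta}).$$

*Proof.* The model $\ell^\lambda$ is the location model of $\Pi_\lambda u$. Let $g^\lambda$ be its metric. By Theorem 2 and (13), it suffices to show that $\Lambda_j(g^\lambda)\to\Lambda_j(g)$ for $j<\gamma(s)$.

Let $u_i=\varphi_\lambda*u$ in chart $i$. We use the commutator estimate [11, Lemma 2.1],

$$\|(vw)*\varphi_\lambda-(v*\varphi_\lambda)(w*\varphi_\lambda)\|_{C^k}\le C\lambda^{2\alpha-k}\|v\|_{C^\alpha}\|w\|_{C^\alpha}.$$

It gives $\|(du_i)^2-g\|_{C^k}\le C\lambda^{2s-2-k}$ for $k\le2$. On overlaps, $\|u_i-u_l\|_{C^k}\le C\lambda^{s-k}$ for all $k$. Moreover,

$$d\Pi_\lambda u=\sum_i\chi_i\,du_i+\sum_{i,l}\chi_l(u_i-u_l)\,d\chi_i,$$

$$\Big(\sum_i\chi_i\,du_i\Big)^2=\sum_i\chi_i(du_i)^2-\frac12\sum_{i,l}\chi_i\chi_l(du_i-du_l)^2.$$

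Therefore $\|g^\lambda-g\|_{C^k}\le C\lambda^{2s-2-k}$ for $k\le2$. Every metric on the segment from $g$ to $g^\lambda$ thus has curvature $O(\omega^2)$.

The first variation of $\Lambda_j$ is the integral of the variation of the metric against a tensor of degree $j$ in the Riemann tensor [18]. Hence

$$|\Lambda_j(g^\lambda)-\Lambda_j(g)|\le C\lambda^{2s-2}\omega^{2j},$$

which tends to zero for $j<\gamma(s)$. ∎

## IV. Sharpness of the thresholds

The first construction keeps the Fisher metric fixed and hides part of its volume below the resolution of the data.

**Theorem 3.** *Let $(M,g)$ be any smooth closed Riemannian manifold, and let $1<s<2$. There is a $C^s$ isometric embedding $u$ of $(M,g)$ into some $\mathbb R^D$ whose Gaussian location model has no expansion to order $\gamma(s)$.*

*Proof.* We first show that

$$|\log S_N(u)-\log S_N(v)|\le C_D\,t\qquad\text{if }t=\sqrt N\sup|u-v|\le\tfrac12.\tag{14}$$

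For real $N>0$, the integral (12) equals $E\sup_\theta\exp(u(\theta)\cdot\mathsf B_N-N|u(\theta)|^2/2)$, where $\mathsf B$ is Brownian motion. A supremum of martingales is a submartingale, so $S_N$ is nondecreasing in $N$. Also,

$$N\operatorname{dist}(y,u(M))^2\ge(1-t)N\operatorname{dist}(y,v(M))^2-t.$$

Hence $S_N(u)\le e^{t/2}(1-t)^{-D/2}S_N(v)$, and (14) follows by symmetry.

By Nash's theorem [19], there is a smooth isometric embedding $(f,w):M\to\mathbb R\times\mathbb R^{D-2}$ with $f$ nonconstant. For rapidly decreasing $\lambda_k$, put $\delta_k=\lambda_k^{s-1}$ and

$$\vartheta_k(t)=\sum_{j\le k}\delta_j\cos(t/\lambda_j),\qquad\Gamma_k(t)=\int_0^te^{i\vartheta_k},\qquad u_k=(\Gamma_k\circ f,\,w).$$

We require $\lambda_{k+1}\le\lambda_k/2$ and $\sum\delta_k\le1$. The lacunary series $\vartheta_\infty$ is then Hölder of exponent $s-1$. For $k\le\infty$, the curve $\Gamma_k$ has unit speed and strictly increasing real part. So each $u_k$ is an isometric embedding, and $u=u_\infty$ is of class $C^s$.

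Write $\Lambda(N)=\sum_j\Lambda_j(g)N^{-j}$. Suppose $\lambda_1,\dots,\lambda_{k-1}$ have been chosen, and let $\lambda_k\to0$. The mean of $e^{i\delta_k\cos t}$ over a period is the real number $m_k=1-\delta_k^2/4+O(\delta_k^4)$. Set

$$v_k=(m_k\Gamma_{k-1}\circ f,\,w).$$

The function $e^{i\delta_k\cos(t/\lambda_k)}-m_k$ has mean zero and size $O(\delta_k)$. Two integrations by parts give

$$\sup|u_k-v_k|\le C\delta_k\lambda_k+C_k\delta_k\lambda_k^2\le2C\lambda_k^s$$

for small $\lambda_k$, where $C$ is absolute.

The metric of $v_k$ is $g-(1-m_k^2)\,df^2$, and $v_k\to u_{k-1}$ in $C^\infty$. Put $N_k=\lfloor\epsilon^2\lambda_k^{2s-4}\rfloor$. By (13),

$$V_{N_k}(v_k)=\Lambda(N_k)-(c_0+o(1))\,\delta_k^2,\qquad c_0=\tfrac14\int_M|df|_g^2\,dV_g>0.$$

Since $\sqrt{N_k}\,\lambda_k^s\le\epsilon\delta_k^2$, inequality (14) lets us replace $v_k$ by $u_k$ at a cost of $C\epsilon\delta_k^2$. Fix $\epsilon$ small, independently of $k$. As $\delta_k^2\asymp N_k^{-\gamma(s)}$, we can choose $\lambda_k$ so that

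$$V_{N_k}(u_k)<\Lambda(N_k)-cN_k^{-\gamma(s)},$$

with $c>0$ independent of $k$. Since $u_k$ is smooth, (13) also provides $N_k'>N_k$ with

$$|V_{N'_k}(u_k)-\Lambda(N'_k)|<(N_k')^{-\gamma(s)-1}.$$

By (14), the later $\lambda_j$ can be taken so small that both inequalities hold for $u$. If $u$ had an expansion to order $\gamma(s)$, the second would force $A_j=\Lambda_j(g)$ for all $j\le\gamma(s)$. The first would then be impossible. ∎

For $s\le3/2$ we have $\gamma(s)\le s-\frac12$, so Theorem 3 also settles the second row of the table in that range. For larger $s$, the obstruction is a resonance with the lattice of empirical frequencies.

**Theorem 4.** *For every $s>3/2$ there is a model of class $C^s$ on the circle, over a four-letter alphabet, that has no expansion to any order $\beta>s-\frac12$.*

*Proof.* On $\{0,1\}\times\{-1,1\}$ consider the distributions

$$p(t,z\,|\,\eta,v)=\eta^t(1-\eta)^{1-t}\,\frac{e^{vz}}{2\cosh v}.$$

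Take a smooth simple closed curve in the strip $(0,1)\times\mathbb R$ that meets $[\frac13,\frac23]\times[-1,1]$ exactly in $[\frac13,\frac23]\times\{0\}$. Replace that segment by the graph of a small function $v(\eta)$, supported in a compact subset of $(\frac13,\frac23)$. The resulting model is of class $C^s$ whenever $v$ is. Denote its value of $V_N$ by $V_N(v)$.

Fix an integer $J>s$, and let $\Delta$ be the central second difference in $N$. An expansion to order $\beta<s$ implies $\Delta^JV_N=o(N^{-\beta})$.

Let $v_0$ be smooth and vanish on an open interval $I\subset(\frac13,\frac23)$, and let $0\ne w\in C_c^\infty(I)$. For a large integer $\nu$ and $0\le y\le1$, put

$$v_{\nu,y}=v_0+\nu^{-1/2}w+y\,\nu^{-s}w'\sin(2\pi\nu\eta).$$

We claim that

$$\nu^{s-1/2}\,\Delta^JV_N(v_{\nu,1})\big|_{N=\nu}\quad\text{has a nonzero limit as }\nu\to\infty.\tag{15}$$

The functions $v_{\nu,0}$ converge in $C^\infty$. Theorem 1 with $\lambda=\omega=1$ gives $\Delta^JV_N(v_{\nu,0})=O(\nu^{-J})$ at $N=\nu$.

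Let $N=\nu+m$ with $|m|\le J$. Write $\bar\eta=N^{-1}\sum t_i$ and $Z=N^{-1/2}\sum z_i$, and abbreviate $v=v_{\nu,y}$. As in (9),

$$S_N(v_{\nu,1})-S_N(v_{\nu,0})=\nu^{-s}\int_0^1\sum_{x^N}e^{\hat L}\,w'(\hat\eta)\sin(2\pi\nu\hat\eta)\big(\sqrt NZ-N\tanh v(\hat\eta)\big)\,dy.\tag{16}$$

Only samples whose maximizer lies on the graph over $\operatorname{supp}w$ contribute.

Since $s>3/2$, we have $\sqrt N\,v\to w$ in $C^1(I)$, uniformly in $y$. Among contributing samples, the sum of $e^{\hat L}$ over those with a given $(\bar\eta,Z)$ is

$$\binom N{N\bar\eta}\hat\eta^{N\bar\eta}(1-\hat\eta)^{N(1-\bar\eta)}\;\cdot\;P_0(Z)\,e^{\sqrt Nv(\hat\eta)Z-N\log\cosh v(\hat\eta)},\tag{17}$$

where $P_0$ is the law of $Z$ for fair signs. This is at most $CN^{-1/2}P_0(Z)e^{C|Z|}$. The subgaussian tails of $P_0$ therefore allow us to restrict to bounded $Z$ when computing the limit of (16).

Let $Z$ be bounded, and let $\bar\eta$ or $\hat\eta$ lie in $\operatorname{supp}w$. Pinsker's inequality in the first case, and the likelihood equation in the second, place the maximizer on the graph over $I$, with $\hat\eta-\bar\eta=o(1)$. The likelihood equation then gives

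$$N(\hat\eta-\bar\eta)=\bar\eta(1-\bar\eta)\,w'(\bar\eta)\big(Z-w(\bar\eta)\big)+o(1).$$

Put $\alpha(\eta)=2\pi\eta(1-\eta)w'(\eta)$. Since $N\bar\eta$ is an integer,

$$2\pi\nu\hat\eta\equiv\alpha(\bar\eta)\big(Z-w(\bar\eta)\big)-2\pi m\bar\eta+o(1)\pmod{2\pi}.$$

By Stirling's formula, (17) equals

$$(1+o(1))\,\big(2\pi N\bar\eta(1-\bar\eta)\big)^{-1/2}\,P_0(Z)\,e^{w(\bar\eta)Z-w(\bar\eta)^2/2}.$$

Under the last two factors, $Z-w(\bar\eta)$ converges to a standard normal variable $G$. We have $E[G\sin(\alpha G-\phi)]=\alpha e^{-\alpha^2/2}\cos\phi$. The sum over $\bar\eta$ is a Riemann sum, so

$$\nu^{s-1/2}\big(V_N(v_{\nu,1})-V_N(v_{\nu,0})\big)\longrightarrow\int_Iw'\alpha\,e^{-\alpha^2/2}\cos(2\pi m\eta)\,\frac{d\eta}{\sqrt{\eta(1-\eta)}}.$$

Applying $\Delta^J$ at $m=0$ replaces the cosine by $(2\cos2\pi\eta-2)^J$, which has a strict constant sign on $I$. Also $w'\alpha\ge0$, and it is not identically zero. This proves (15).

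Choose disjoint intervals $I_k\subset[\frac25,\frac35]$ and nonzero $w_k\in C_c^\infty(I_k)$ with $\sup|w_k'|\le2^{-k}$. Add the corresponding perturbations one after another. If $\nu_k$ is large enough, the $k$-th perturbation has $C^s$ norm at most $C2^{-k}$, and (15) gives

$$|\Delta^JV_N|>\frac{N^{1/2-s}}{\log N}\qquad\text{at }N=\nu_k.$$

Take the later frequencies so large that each of these inequalities survives in the limit. This is possible because $V_N(v)$ is continuous in the sup norm. The limit lies in $C^s$ and has no expansion to an order above $s-\frac12$. ∎

The critical value $3/2$ also occurs in a standard signal model. Let $M=\mathbb R/\mathbb Z$, and let one observation be the path

$$dx(t)=\phi(t-\theta)\,dt+d\mathsf B_t,\qquad0\le t\le1,\qquad\phi(t)=\operatorname{dist}(t,\mathbb Z).$$

The score is a linear combination of values of the path. By the Hölder regularity of Brownian motion and Fernique's theorem, the model is of class $C^s$ for every $s<3/2$. The score is standard normal, so $\operatorname{vol}_g(M)=1$. For a smooth waveform, every term of (6) would vanish.

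**Proposition 1.** *For the triangular wave, $V_N\le1-c/N$ for some $c>0$ and all large $N$.*

*Proof.* Put $\Phi=e^L$. Then

$$\frac12\iint|\Phi'|\,d\theta\,d\mu^N=\frac12\int E_\theta|L'(\theta)|\,d\theta=\sqrt{\frac N{2\pi}}.$$

Cut the circle into $N$ arcs $[t-\lambda,t+\lambda]$, with $\lambda=1/(2N)$. Let $D_t=(\min_\pm\Phi(t\pm\lambda)-\Phi(t))_+$, and let $y_0$ be the least value of $\Phi$ at an endpoint.

Consider a level $y<\max\Phi$. Each arc with $\Phi(t)<y<\min_\pm\Phi(t\pm\lambda)$ contains a component of $\{\Phi<y\}$ in its interior. If $y>y_0$, a further component contains an endpoint. Counting level crossings gives

$$\frac12\int|\Phi'|\,d\theta\ge\max\Phi-y_0+\sum_tD_t.$$

Bounding $y_0$ by the geometric mean of $\Phi$ at two distant endpoints gives $\int y_0\,d\mu^N\le e^{-cN}$.

Under $P_t^N$ we can write $L(t\pm\lambda)-L(t)=W\pm U-m$. Here $m\asymp1/N$, and $U,W$ are independent centered Gaussian variables. Their standard deviations are of order $\sqrt N\lambda\asymp N^{-1/2}$ and $\sqrt N\lambda^{3/2}\asymp N^{-1}$, respectively; the second comes from the corners of $\phi$. Therefore

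$$\int D_t\,d\mu^N\ge E(W-|U|-m)_+\ge m\,P(W\ge3m)\,P(|U|\le m)\ge cN^{-3/2}.$$

Summing over the arcs gives $S_N\le\sqrt{N/2\pi}-cN^{-1/2}+e^{-cN}$. ∎

## V. Application to robust PCA

Let $M$ be the Grassmannian of $m$-dimensional subspaces of $\mathbb R^d$, with $1\le m<d$, so that $n=m(d-m)$. For a fixed loss $\rho$, consider

$$p(x|\theta)\propto\exp\Big(-\tfrac12|x|^2-\rho\big(\operatorname{dist}(x,\theta)\big)\Big).$$

Maximum likelihood minimizes $\sum_i\rho(\operatorname{dist}(x_i,\theta))$. The loss $\rho(t)=bt^2/2$ gives ordinary PCA. Huber's loss, $\rho'(t)=\min\{bt,c\}$, gives a rotation-invariant robust PCA [20].

Assume that $\rho'$ is Lipschitz and piecewise $C^1$, with $\rho'(0)=0$ and $\rho'>0$ elsewhere. Then $[\ell(\cdot,x)]_2\le C(1+|x|^2)$ and $\bar p\le Ce^{-|x|^2/2}$, and the model is identifiable.

At a given subspace, write $x=(y,z)\in\mathbb R^m\times\mathbb R^{d-m}$ and $t=|z|$. The vector $y$ is standard normal and independent of $z$. The radius $t$ has density proportional to $t^{d-m-1}e^{-t^2/2-\rho(t)}$. Nearby subspaces are graphs of matrices $W$, and

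$$\operatorname{dist}(x,\theta)^2=t^2-2z^{\mathsf T}Wy+|Wy|^2-|W^{\mathsf T}z|^2+O(|W|^3).$$

The score is therefore $\rho'(t)\,zy^{\mathsf T}/t$. The Fisher metric is $I$ times the standard metric $\operatorname{tr}(dW^{\mathsf T}dW)$, where $I=E[\rho'^2]/(d-m)$.

The characteristic function of the score is $E\exp(-\rho'^2|W^{\mathsf T}z|^2/2t^2)$. It is less than one for $W\neq0$ and decreases along rays, so Cramér's condition holds. Theorem 2 with $s=2$ gives an expansion to every order. This includes Huber's loss, whose observed information is discontinuous.

To compute $A_1$, note that for each $\theta$ and almost every $x$, the function $\ell(\cdot,x)$ is twice continuously differentiable near $\theta$. Hence $Q,\kappa,T,g$ and $\nabla g$ for the smoothed models converge boundedly. After an integration by parts, $\int R\,dV_g$ involves only $g$ and $\nabla g$. So we may evaluate (6) on the model itself.

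The score is odd in $z$ and the Hessian is even. Thus $T=0$, and $h$ is orthogonal to the score. The standard metric has scalar curvature $n(d-2)$. Also

$$\nabla^2\ell(\nabla\ell,\nabla\ell)=t\rho'^3|y|^2-\rho'^2\rho''|y|^4.$$

Consequently $R=n(d-2)/I$, and

$$Q=n+\frac m{I^2}E\big[t\rho'^3-(m+2)\rho'^2\rho''\big],\qquad\kappa=\frac{m(m+2)}{I^2}E[\rho'^4]-n(n+2).$$

The optimal code length is

$$-\log p(x^N|\hat\theta)+\frac n2\log\frac{NI}{2\pi}+\sum_{j=1}^m\log\frac{\operatorname{vol}(S^{d-j})}{\operatorname{vol}(S^{j-1})}+\frac{a_1}N+O(N^{-2}),\tag{18}$$

where

$$a_1=\frac{n(d-2)}{2I}-\frac{n(n-2)}8+\frac m{8I^2}\,E\Big[4t\rho'^3+(m+2)\big(\rho'^4-4\rho'^2\rho''\big)\Big].$$

For ordinary PCA this reduces to

$$a_1=m(d-m)\Big(\frac{d-2m-1}4+\frac{d-m-1}b+\frac{d-2}{2b^2}\Big).$$

For fixed $d$ and $\rho$, minimizing (18) over $m$ gives a description length criterion for the reduced dimension.

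## VI. Conclusions and outlook

For models of class $C^s$ on closed manifolds, we found the critical order of the expansion of the minmax regret, with and without Cramér's condition. The curvature term is guaranteed exactly above $3/2$ derivatives. Under Cramér's condition two derivatives give every order, while on finite alphabets each further order can cost a full derivative.

Several questions remain. Without Cramér's condition, we have not decided the endpoint $s=k+\frac12$ for $k\ge2$. We have not treated manifolds with boundary, and our constants depend on the dimension. It would also be useful to find the exact correction in Proposition 1, and its analogue for other models with corners.

## Appendix: Proof of Theorem 1

By a partition of unity, we may assume that $\chi$ is supported in one chart $U$. Let $G=\chi F^\iota$ with $\iota\in\{0,1\}$.

Choose a smooth even real function $\hat K$, supported in the unit ball and equal to one near the origin. Put

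$$K_\sigma(b)=(2\pi)^{-n}\int\hat K(\sigma\xi)\,e^{i\xi\cdot b}\,d\xi.$$

This Schwartz kernel has integral one, and all its higher moments vanish. Define

$$\mathcal I(x^N)=\int_UG\,e^L\det(-\nabla^2L)\,K_\sigma(\nabla L)\,d\theta.$$

We show that $\mathcal I$ reproduces $G(\hat\theta)e^{\hat L}$, and then expand its integral.

**Step 1: the log-likelihood near its maximum.** Since $\omega\lambda\le1$, we have $|\nabla^j\ell|\le CB\lambda^{1-j}$ for $j\ge1$. Differentiate $\int e^\ell d\mu=1$ a total of $k+2$ times. This expresses $E_\theta\nabla^{k+2}\ell$ through products of at least two lower derivatives. Hence

$$|E_\theta\nabla^{k+2}\ell|\le C\lambda^{-k},\qquad E_\theta\nabla^2\ell=-g.$$

Apply Lemma 1(iii) to $\omega^{-1}\lambda^k\nabla^{k+2}\ell$, and note that $r\omega\le N^{-\epsilon/2}$. Fix a large integer $m$. Outside a negligible set, the conclusions of Lemma 1(ii) hold, and within distance $C_0r$ of $\hat\theta$,

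$$-\nabla^2L\ge cN,\qquad|\nabla^{k+2}L|\le CN\lambda^{-k}\quad(0\le k\le m).\tag{19}$$

Call these samples good.

**Step 2: the reproducing formula.** Take a good sample. By (3), all factors of the integrand other than $e^L$ are polynomially bounded in $N$. So the region $\operatorname{dist}(\theta,\hat\theta)\ge2r$ contributes $O(N^{-\infty})e^{\hat L}$ to $\mathcal I$. If this region contains $\operatorname{supp}\chi$, then $G(\hat\theta)=0$ and (20) below holds.

Otherwise, take a coordinate ball $U'\subset U$ of radius $Cr$ about $\hat\theta$ that contains the complement of that region. By (19), $\nabla L$ maps $U'$ diffeomorphically onto a set containing $\{|b|\le cNr\}$. Let $\theta(b)$ be the inverse map. Define

$$\Phi(b)=G(\theta(b))\,e^{L(\theta(b))-\hat L}$$

on $\nabla L(U')$, and $\Phi=0$ elsewhere. Then $|\Phi|\le CN$, and $U'$ contributes $e^{\hat L}\int\Phi K_\sigma\,db$ to $\mathcal I$.

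By (19), the map $y\mapsto\nabla L(\hat\theta+\lambda y)/(N\lambda)$ has bounded derivatives and a uniformly invertible differential. Its inverse therefore has bounded derivatives, which means that

$$|\nabla_b^k\theta|\le C\lambda(N\lambda)^{-k}\qquad(1\le k\le m).$$

Put $\varrho=\min\{N\lambda,\sqrt N\}$. We have $\nabla_b[L(\theta(b))]=b\cdot\nabla_b\theta$. So on $|b|\le\varrho$, the derivatives of order $k\geq1$ of $L(\theta(b))$ are at most $C\varrho^{2-k}/N\le C\varrho^{-k}$. By (H4), those of $G(\theta(b))$ are at most $CN(N\lambda)^{-k}$. Thus $|\nabla^k\Phi|\le CN\varrho^{-k}$ on this ball.

Together with $|\Phi|\le CN$, this shows that $\Phi$ differs from its Taylor polynomial of degree $m-1$ at the origin by at most $CN(|b|/\varrho)^m$, on all of $\mathbb R^n$. The polynomial integrates against $K_\sigma$ to $\Phi(0)=G(\hat\theta)$. Since $\sigma/\varrho\le CN^{-\epsilon}$,

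$$\mathcal I=e^{\hat L}\big(G(\hat\theta)+O(N^{1-m\epsilon})\big).\tag{20}$$

Every sample satisfies $|\mathcal I|+|G(\hat\theta)|e^{\hat L}\le N^C\bar B^{n+1}e^{\hat L}$. Use Lemma 1(i) for the samples that are not good, and recall that $m$ is arbitrary. Fubini's theorem gives

$$\int G(\hat\theta)e^{\hat L}d\mu^N=(2\pi)^{-n}\int_U\chi\int\hat K(\sigma\xi)\,E_\theta\Big[F^\iota\det(-\nabla^2L)\,e^{i\xi\cdot\nabla L}\Big]d\xi\,d\theta+O(N^{-\infty}).\tag{21}$$

**Step 3: a Fourier expansion.** Fix $\theta$, and put $z=N^{-1/2}$ and $Z=z\nabla L$. Let $w_1,\dots,w_l$ be centered under $P_\theta$, with $|w_j|\le CB$. Put $W_j=z\sum_iw_j(x_i)$. We claim that, for every $q_0\ge0$,

$$\int\hat K(\sigma zt)\,E_\theta\big[W_1\cdots W_l\,e^{it\cdot Z}\big]\,dt=\sum_{q<q_0}c_qz^q+O(z^{q_0}).\tag{22}$$

Here the $c_q$ are bounded and independent of $\sigma$ and $N$, and $c_q=0$ unless $q\equiv l\pmod2$.

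On $c\le|zt|\le1/\sigma$, expand the product into monomials in the observations. By independence and (H3), the expectation is at most $CN^{l/2}e^{-c(N-l)}$. This region has polynomial volume, so it contributes $O(N^{-\infty})$.

On $|zt|\le c$ we have $\hat K(\sigma zt)=1$, if $c$ is small. Let $\Psi(\xi,y)=\log E_\theta e^{i\xi\cdot\nabla\ell+y\cdot w}$. Its derivatives are uniformly bounded near the origin, and the expectation in (22) equals

$$\Xi(z,t)=\partial_{y_1}\cdots\partial_{y_l}\big|_{y=0}\exp\big(z^{-2}\Psi(zt,zy)\big).$$

Both $\Psi$ and its gradient vanish at the origin, so $\Xi$ is smooth through $z=0$. Since $g\ge c$,

$$|\partial_z^q\Xi(z,t)|\le C_q(1+|t|)^{C_q}e^{-c|t|^2}\qquad(|zt|\le c).$$

Apply Taylor's formula in $z$ and integrate. Extending the integrals of the coefficients to $\mathbb R^n$ costs $O(N^{-\infty})$, and (22) follows. The parity statement follows from $\Xi(-z,-t)=(-1)^l\,\Xi(z,t)$.

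**Step 4: counting powers of $\omega$.** Set $Y=z\omega^{-1}(\nabla^2L+Ng)$ and $Y_0=zF$. By (H2) and (H4), $Y_0$ and the entries of $Y$ are sums of the kind treated in Step 3. Moreover,

$$F^\iota\det(-\nabla^2L)=N^nz^{-\iota}\,Y_0^\iota\det(g-\omega zY).$$

Substitute $\xi=zt$ in (21) and divide by $(N/2\pi)^{n/2}$. The part of the determinant of degree $k$ in $Y$ contributes $\omega^kz^{k-\iota}$ times a bounded combination of integrals (22) with $l=k+\iota$.

The resulting terms are bounded multiples of $\omega^kz^{k+q-\iota}$ with $q\equiv k+\iota\pmod2$. The exponent $k+q-\iota$ is even and at least $-1$. It therefore equals $2j$ for some $j\ge0$, and then $k\le2j+\iota$. So only integer powers $N^{-j}$ occur, with coefficients $O(\omega^{2j+\iota})$.

Take $q_0=\max\{0,\,2J+\iota-k\}$ in (22). Since $\omega\ge1$ and $\omega z\le1$, every remainder is $O(\omega^{2J+\iota}z^{2J})$. This proves (4) and (5).

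The coefficients $a_j,b_j$ are polynomials in $g^{-1}$ and in joint moments of $\nabla\ell$, $\nabla^2\ell$ and $f$, so they are continuous. They do not depend on the chart, because the left sides of (4) do not and $\chi$ is arbitrary. ∎
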